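# Provable Costs of Pass/Fail Subgoals in Hierarchy-Based Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A hierarchical agent often specifies a skill by declaring some exits of the current cluster successes and the others failures. Existing bounds on the resulting suboptimality assume regular dynamics. We determine the worst case for arbitrary dynamics, and ask how it improves when exits can receive $q$ different grades. Let $n$ be the number of exits that the optimal policy uses, and normalize returns to $[0,1]$. With pass/fail subgoals, the value that can be guaranteed is exactly $e^{-\lambda}$, where $\Pr[\mathrm{Poisson}(\lambda)\le n]$ equals the optimal value $V^*$. For every fixed $q$, we find the exact exponent relating the failure probabilities of the hierarchical and optimal policies. Finally, $\Theta(\sqrt n/\epsilon)$ grades are necessary and sufficient for suboptimality $\epsilon$, whereas $\Theta(n/\epsilon)$ are needed if the grades are equally spaced. When $n\to\infty$ and $\sqrt n/q\to c$, the guaranteed value converges to $\Phi(\Phi^{-1}(V^*)-\pi c)$, where $\Phi$ is the normal distribution function.

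## 1 Introduction

Hierarchical reinforcement learning (HRL) divides control between a manager, which sets subgoals, and skills, which pursue them. Much of its appeal comes from the simplicity of the instructions. A skill trained with a sparse reward, or against a logical specification, only needs to know which outcomes count as success.

Chua, Lei and Lee (2021) formalize such instructions in their *hierarchy oracle*. A query contains a termination map, which sends each exit to success or failure. Their learner marks one exit at a time as successful. They bound the resulting *hierarchical suboptimality* when reaching times are nearly deterministic, and show that half of the value can be lost otherwise.

However, their counterexamples disappear if several exits are marked at once. At the other extreme, rewarding each exit with its exact continuation value loses nothing. This leaves a question about the termination map itself. *How much value is lost because an exit can only pass or fail, and how many grades are needed to recover it?*

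We answer this without regularity assumptions, in terms of the effective horizon $n$. We make three contributions:

1. **An exact law for pass/fail subgoals.** The worst case is given by a Poisson distribution function. If the optimal policy succeeds with probability $0.99$, the best manager can guarantee about $0.86$ for $n=1$, $0.44$ for $n=3$, and $0.0085$ for $n=10$.

2. **Exact exponents for reliable tasks.** An optimal failure probability $\epsilon$ becomes $\Theta(\epsilon^{1/k_n})$ with $q$ grades. Here $k_n$ is explicit and grows like $((q-1)n)^{1/(q-1)}$.

3. **The number of grades needed for near-optimality.** The worst-case loss is $\Theta(\min\{1,\sqrt n/q\})$, improving on the $n/q$ obtained by discretizing exit values uniformly. We also find its exact limit when $q$ is of order $\sqrt n$.

## 2 Related Work

Terminal rewards for skills appear as subgoal values in the options framework (Sutton et al., 1999) and as pseudo-rewards in MAXQ (Dietterich, 2000). The latter work explains how a skill can be optimal for its subtask and still choose the wrong exit. Decomposition methods avoid this by passing exit values to each region (Dean and Lin, 1995; Hauskrecht et al., 1998; Parr, 1998; Wen et al., 2020). Placing these values on a uniform mesh and adding the errors gives a loss of $O(n/q)$ in our setting. This is the best earlier assumption-free bound that we know of.

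Other analyses control suboptimality through the goal representation (Nachum et al., 2019) or through properties of subgoal regions (Jothimurugan et al., 2021). Neary et al. (2022) certify compositions of pass/fail subtasks, and Liu and Jing (2026) study the loss caused by semi-Markov execution. The loss studied here persists even if skills can be interrupted at every step.

Our proofs borrow from several other areas. The case $n=1$, $q=2$ is the classical comparison between posted-price revenue and expected value, whose extremal case is the equal-revenue distribution (Neeman, 2003; Condorelli and Szentes, 2020). Nonuniform rounding goes back to Bennett (1948), and our constant $\pi$ comes from the extremal function of Carlson's inequality (Carlson, 1934). Saving a square root of the horizon through total variance is standard in RL (Azar et al., 2013). Normal quantiles arise for related reasons in the maximal variation of bounded martingales (Mertens and Zamir, 1977; De Meyer, 2010). Our limit argument compares a monotone recursion with smooth solutions, in the manner of Barles and Souganidis (1991).

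## 3 Notation

We consider finite MDPs $(\mathcal S,\mathcal A,\mathbb P,r,H)$ with initial state $s_0$ and optimal value $V^*$. The available actions may depend on the state. Rewards are nonnegative, and every trajectory has return at most $1$. Per-step rewards in $[0,1]$ satisfy this after division by $H$. We write $\Phi$ and $\varphi$ for the standard normal distribution function and density. Throughout, $n\ge1$ and $q\ge2$ are integers.

## 4 Setting

We use the latent hierarchies of Chua et al. (2021). The states are partitioned into clusters. There are $L$ states designated as entrances and $K$ state-action pairs designated as exits. An exit leads to an entrance, while every other pair keeps the agent in its cluster.

**Assumption 1 (Task compatibility).** There is a cluster $Z^*$ such that rewards occur only on exits and inside $Z^*$. Some optimal policy almost surely performs at most $n$ exits, and performs none after entering $Z^*$.

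This is their compatibility condition with $H_{\rm eff}=n$. If the bound on the number of exits fails with probability $\zeta$, our guarantees hold with $V^*-\zeta$ in place of $V^*$.

An *excursion* begins at $s_0$ or at an entrance, and lasts until the next exit or the end of the episode. Its *outcome* is the exit together with its time, or $\bot$ if no exit occurs.

**Definition 1 (Graded oracle and manager).** A *$q$-grading* is a map from outcomes to $[0,1]$ that takes at most $q$ values. Given a starting state, a time and a grading, an *$\eta$-suboptimal oracle* returns a policy whose expected grade is within $\eta$ of the maximum. It is *exact* if $\eta=0$.

A *$q$-manager* chooses a $q$-grading for each excursion outside $Z^*$ and runs the returned policy. Inside $Z^*$, it asks the oracle to maximize the true reward collected before the next exit. A manager may be randomized and history-dependent, and may know both the task and the oracle.

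**Definition 2 (Guaranteed value).** $\Gamma_{n,q}(v)$ is the infimum of the best $q$-manager's value, over all exact oracles and all tasks satisfying Assumption 1 with $V^*\ge v$.

**Connection to the hierarchy oracle.** Up to an affine rescaling, a $2$-grading is a termination map. We let it depend on the exit time, which is automatic when the clock is part of the state. In our lower bounds every exit occurs at a fixed time. They therefore also apply to skills that try to pass as quickly as possible.

The original oracle accepts a general reward function as well, through which exact exit values could be supplied. We deliberately restrict the instruction to the grading, since that is the interface whose cost we want to measure.

**Example 1 (Single exits).** Chain together $n$ clusters, each with $M$ exits leading onward. One action selects among these exits uniformly. For each exit, another action reaches it with probability slightly above $1/M$ and otherwise leads to a dead end. Completing the chain pays $1$, so $V^*=1$. A manager that marks one exit at a time obtains about $M^{-n}$, while marking all $M$ exits is optimal.

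## 5 Pass/Fail Analysis

In this section, we reduce the problem for every $q$ to a one-dimensional recursion. We then solve the recursion for $q=2$.

### 5.1 Defining a Notion of Rounded Value

A skill has no reason to distinguish outcomes that share a grade. The manager can therefore count only on the least valuable of them, which amounts to rounding continuation values down.

For a grid $\mathbf t=(0=t_0\le t_1\le\dots\le t_{q-1}\le1)$, let $\lfloor x\rfloor_{\mathbf t}$ be the largest grid point not exceeding $x$. For a random variable $X\in[0,1]$ and a function $F$ on $[0,1]$, define
$$
R_q(X)=\sup_{\mathbf t}\mathbb E\lfloor X\rfloor_{\mathbf t},
\qquad
(\mathcal T_qF)(w)=\sup\{\mathbb E F(X):R_q(X)\le w\}.
$$
Set $F_{0,q}(w)=w$ and $F_{j,q}=\mathcal T_qF_{j-1,q}$.

**Theorem 1 (Reduction).** *The function $F_{n,q}$ is an increasing homeomorphism of $[0,1]$, and $\Gamma_{n,q}=F_{n,q}^{-1}$. With any $\eta$-suboptimal oracle, some $q$-manager has value at least $\Gamma_{n,q}(V^*)-(n+1)\eta$.*

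The hard tasks contain *decoy* actions, which earn the same grade as the optimal action but lead to worse exits.

### 5.2 Pass/Fail Guarantee

**Theorem 2 (Poisson law).** *For $v\in(0,1]$,*
$$
\Gamma_{n,2}(v)=e^{-\lambda},\qquad\text{where }\lambda\ge0\text{ solves }\quad e^{-\lambda}\sum_{j=0}^n\frac{\lambda^j}{j!}=v.
$$

In contrast with Example 1, sets of exits lose nothing when $V^*=1$. This is fragile, however. If $V^*=1-\epsilon$, the guaranteed value stays above $1/2$ only up to an effective horizon of order $\log(1/\epsilon)/\log\log(1/\epsilon)$. We prove Theorems 1 and 2 in Appendix A.

## 6 Graded Analysis

We now measure the benefit of additional grades. The proofs are in Appendix B.

### 6.1 Reliable Tasks

**Theorem 3 (Power law).** *Fix $n$ and $q$, and define*
$$
k_0=1,\qquad k_{j+1}=k_j+\frac1{\sum_{i=0}^{q-2}k_j^{\,i}}.
$$
*Then $1-\Gamma_{n,q}(1-\epsilon)=\Theta(\epsilon^{1/k_n})$, with constants depending only on $n$ and $q$. For fixed $q$, we have $k_n\sim((q-1)n)^{1/(q-1)}$ as $n\to\infty$.*

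A third grade thus improves the exponent from $1/(n+1)$ to about $1/\sqrt{2n}$. The hard tasks for this theorem need only $q+1$ exits per cluster.

### 6.2 Long Effective Horizons

**Theorem 4 (Gaussian law).**

*(a) For all $n$ and $q$,*
$$
\frac1{24}\min\Big\{1,\frac{\sqrt n}{q}\Big\}\le\sup_v\,\big[v-\Gamma_{n,q}(v)\big]\le\frac{7\sqrt n}{q-1}.
$$

*(b) If $n\to\infty$ and $\sqrt n/q\to c\in[0,\infty]$, then for every $v\in(0,1)$,*
$$
\Gamma_{n,q}(v)\longrightarrow\Phi\big(\Phi^{-1}(v)-\pi c\big).
$$

For finite $c$ the convergence is uniform, because the functions are monotone and the limit is continuous on $[0,1]$. The worst-case loss therefore tends to $2\Phi(\pi c/2)-1$. Hence, for fixed $\epsilon\in(0,1)$, the least number of grades that guarantees loss at most $\epsilon$ is
$$
(1+o(1))\,\frac{\pi\sqrt n}{2\,\Phi^{-1}\big((1+\epsilon)/2\big)}\qquad(n\to\infty).
$$

The upper bounds place the grades at quantiles of a Cauchy distribution centered at the current value. Most grades then separate nearly equivalent exits, while a few describe rare large gains and losses.

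**Does the spacing of the grades matter?** Three exits per cluster are enough to show that it does.

**Proposition 5 (Equal spacing).** *If all grades must lie in $\{0,\frac1{q-1},\dots,1\}$, the worst-case loss with an exact oracle is between $\min\{n,2q\}/(8q)$ and $n/(q-1)$.*

### 6.3 Meta-Test Regret Guarantee

Standard optimism (Jaksch et al., 2010) turns these results into a regret bound with no conditions on reaching times.

**Corollary 6.** *Suppose that the hierarchy, rewards and non-exit dynamics are known, and that returns are at most $1$ under every choice of exit dynamics. Under Assumption 1, there is a learner that acts only as a $q$-manager of an exact oracle and has expected regret over $N$ episodes at most*
$$
N\big[V^*-\Gamma_{n,q}(V^*)\big]+\tilde O\big(\sqrt{nKLN}+nK\big).
$$

By Definition 2, the coefficient of $N$ cannot be improved as a function of $n$, $q$ and $V^*$.

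## 7 Conclusion

We have determined the worst-case cost of describing skills by graded exits. Pass/fail subgoals can lose most of the value after a few clusters, whereas a number of well-placed grades proportional to $\sqrt n$ suffices in every environment. The tasks attaining the exact Poisson and Gaussian laws have many exits and actions. Finding the exact laws for a bounded number of exits, or for structured dynamics such as gridworlds, remains open.

## Appendix A: Pass/Fail Proofs

We write $F_j$ for $F_{j,q}$ when $q$ is understood. The operator $\mathcal T_q$ is monotone and commutes with adding constants.

### A.1 Properties of the Recursion

**Lemma A.1.** *For $\lambda\ge0$, we have $F_{n,2}(e^{-\lambda})=\Pr[\mathrm{Poisson}(\lambda)\le n]$.*

*Proof.* Let $w=e^{-\lambda}$, and let $U,U_0,\dots,U_n$ be independent and uniform on $[0,1]$. Since $R_2(X)=\sup_t t\Pr[X\ge t]$, the constraint $R_2(X)\le w$ says exactly that $X$ is stochastically dominated by $\min\{1,w/U\}$. Each $F_{j,2}$ is nondecreasing by definition, so
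$$F_{j,2}(w)=\mathbb E\,F_{j-1,2}(\min\{1,w/U\}).$$
Iterating gives
$$
F_{n,2}(w)=\mathbb E\min\Big\{1,\frac w{U_1\cdots U_n}\Big\}=\Pr[U_0U_1\cdots U_n\le w].
$$
The variables $-\log U_i$ are the interarrival times of a rate-one Poisson process. The last event says that its $(n+1)$-st arrival occurs no earlier than $\lambda$. ∎

**Lemma A.2.** *Each $F_{j,q}$ is a concave increasing homeomorphism of $[0,1]$. It is nondecreasing in $j$ and nonincreasing in $q$.*

*Proof.* Taking $X\equiv w$ gives $w\le F_{j-1}(w)\le F_j(w)\le1$. Monotonicity in $q$ follows from $R_{q+1}\ge R_q$.

The functional $R_q$ is a supremum of linear functionals of the law of $X$. Thus a mixture of laws feasible for $w$ and $w'$ is feasible for the same mixture of $w$ and $w'$. This proves concavity.

A concave nondecreasing function is continuous on $(0,1]$. By Lemma A.1 and $F_{j,q}\le F_{j,2}$, we have $F_j(w)\to0=F_j(0)$ as $w\to0$, and $F_j(w)<1=F_j(1)$ for $w<1$. Together with concavity, the latter excludes intervals on which $F_j$ is constant. ∎

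### A.2 Manager Construction

A *position* $z$ records the state, the time and the reward accumulated at the start of an excursion. It is *terminal* if its state lies in $Z^*$ or the episode has ended. Let $u(z)\in[0,1]$ be the accumulated reward plus, if the state lies in $Z^*$, the largest expected reward obtainable before the next exit.

Let $D(z)$ be the polytope of outcome distributions achievable from $z$. For a function $W$ on positions, let $\overline W(z,o)$ be its expectation at the position that follows outcome $o$.

Set $V_0=W_0=u$, and set $V_j=W_j=u$ at terminal positions. At other positions, define
$$
V_j(z)=\max_{p\in D(z)}\mathbb E_{o\sim p}\overline V_{j-1}(z,o).
$$
Fix a maximizer $p^*$, let $X=\overline W_{j-1}(z,o)$ with $o\sim p^*$, and set $W_j(z)=R_q(X)$.

At the initial position $z_0$, the quantity $V_n(z_0)$ is the optimal value of the process stopped after $n$ excursions with payoff $u$. The policy in Assumption 1 loses nothing from this stopping, so $V_n(z_0)\ge V^*$. If its bound on exits fails with probability $\zeta$, then $V_n(z_0)\ge V^*-\zeta$.

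**Lemma A.3.** *With an $\eta$-suboptimal oracle, some $q$-manager has value at least $F_n^{-1}(V_n(z_0))-(n+1)\eta$.*

*Proof.* We first show by induction that $V_j\le F_j(W_j)$. This holds for $j=0$ and at terminal positions, since $F_j(w)\ge w$. Elsewhere, Jensen's inequality gives $\overline V_{j-1}\le F_{j-1}(\overline W_{j-1})$, and so
$$
V_j(z)\le\mathbb E F_{j-1}(X)\le F_j(R_q(X))=F_j(W_j(z)).
$$

Since $X$ has finite support, some grid $\mathbf t$ attains $R_q(X)$. At position $z$ with $j$ excursions left, the manager submits
$$g(o)=\lfloor\overline W_{j-1}(z,o)\rfloor_{\mathbf t}.$$
The distribution $p^*$ earns expected grade $W_j(z)$, so the returned skill earns at least $W_j(z)-\eta$. Because $g\le\overline W_{j-1}(z,\cdot)$, the expectation of $W_{j-1}$ at the next position is also at least $W_j(z)-\eta$.

The expected final payoff is therefore at least $W_n(z_0)-n\eta$. The call inside $Z^*$ loses at most another $\eta$. ∎

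### A.3 A Family of Hard Instances

**Lemma A.4.** *For all $w\in[0,1]$ and $\delta>0$, there are a task satisfying Assumption 1 with $V^*\ge F_n(w)-\delta$ and an exact oracle under which every $q$-manager has value at most $w$.*

*Proof.* The cluster $Z^*$ consists of an absorbing sink and a goal, which pays $1$ and moves to the sink. We construct instances $I(j,w,\delta)$ recursively. Entering $I(0,w,\delta)$ means moving to the goal with probability $w$ and to the sink otherwise.

For $j\ge1$, choose a finitely supported $X$ with
$$R_q(X)\le w,\qquad \mathbb EF_{j-1}(X)\ge F_j(w)-\delta/2.$$
Finite support is no restriction, because rounding $X$ down to a fine mesh cannot increase $R_q$, and $F_{j-1}$ is continuous. Let $\Lambda$ be the support of $X$ together with $0$.

Create a cluster with one entrance and a doorway state $d_x$ for each $x\in\Lambda$. The only action at $d_x$ is an exit into $I(j-1,x,\delta/2)$. The entrance has two kinds of actions:

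- An *honest* action moves to $d_X$.
- For each partition of $\Lambda$ into at most $q$ cells, a *decoy* moves to $d_{m(X)}$, where $m(x)$ is the least element of the cell containing $x$.

Take $H=2n+1$. By induction, always playing the honest action earns at least $F_j(w)-\delta$.

The level sets of any $q$-grading partition the doorways. The decoy for that partition has the same expected grade as the honest action. Hence some decoy is optimal, and we let the oracle return one.

Each map $m$ satisfies $m(x)\le x$ and takes at most $q$ values, including $0$. Thus $\mathbb E\,m(X)\le R_q(X)\le w$. By induction, a manager earns at most $x$ after reaching $d_x$. It therefore earns at most $w$ from the entrance. ∎

**Remark.** Interrupting a skill does not help, since each cluster has only one decision. Ties are also inessential. First give $X$ a small atom at $0$, which does not increase $R_q$. Then replace each decoy by its variants that divert to a specified doorway with probability $\delta'$. For every grading that is not constant on the doorways, the honest action is now strictly suboptimal. The bound on the manager's value increases by at most $n\delta'$.

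### A.4 Proof of Theorems 1 and 2

Lemmas A.2 and A.3 give $\Gamma_{n,q}\ge F_n^{-1}$, which is an equality at $v=1$. For $v<1$, take any $w>F_n^{-1}(v)$. Then $F_n(w)>v$, so Lemma A.4 gives $\Gamma_{n,q}(v)\le w$. Hence $\Gamma_{n,q}=F_n^{-1}$, and Lemma A.3 supplies the bound for inexact oracles. Theorem 2 now follows from Lemma A.1. ∎

## Appendix B: Graded Proofs

### B.1 Proof of Theorem 3

We work with failure probabilities. Let $\Psi_j(y)=1-F_j(1-y)$ and $C_q(Y)=1-R_q(1-Y)$. Thus $C_q(Y)$ is the infimum of the mean of $Y$ after rounding up to a grid $\theta_1\le\dots\le\theta_q=1$, and
$$
\Psi_j(y)=\inf\{\mathbb E\Psi_{j-1}(Y):C_q(Y)\ge y\}.
$$
By Theorem 1, it suffices to prove that $\Psi_j(y)=\Theta(y^{k_j})$ on $[0,1]$. This holds for $j=0$.

For the inductive step, write $k=k_{j-1}$ and $k'=k_j$, and set $a_i=(k'-1)\sum_{l=1}^{q-i}k^{-l}$. The definition of $k'$ gives
$$
1=a_1>\dots>a_q=0,\qquad k'-ka_i+a_{i+1}=1\quad(i<q).\tag{1}
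$$

**Lower bound on $\Psi_j$.** Suppose that $C_q(Y)\ge y>0$. Define $\rho\in(0,1]$ by $\mathbb EY^k=\rho^{k'}$, and use the grid $\theta_i=\rho^{a_i}$. By Markov's inequality and (1),
$$
y\le\theta_1+\sum_{i<q}\theta_{i+1}\Pr[Y>\theta_i]\le\rho+\sum_{i<q}\rho^{a_{i+1}+k'-ka_i}=q\rho.
$$
Hence $\mathbb EY^k\ge(y/q)^{k'}$, and the inductive hypothesis gives $\Psi_j(y)=\Omega(y^{k'})$.

**Upper bound on $\Psi_j$.** Since $\Psi_j(0)=0$ and $\Psi_j\le1$, we may assume that $y>0$ is small. Put $\rho=2y$. Give $Y$ mass $\rho^{k'-ka_i}$ at $\rho^{a_i}$ for $i=1,\dots,q$, and put the remaining mass at $0$. As $k'-ka_i\ge k'-k>0$, the mass at $0$ is at least $1/2$ for small $y$.

There are $q+1$ atoms and only $q$ grid points, so some atom is rounded up at least to the next atom. If it is the atom at $0$, it contributes at least $\rho/2$ to the rounded mean. Otherwise it contributes at least $\rho$, by (1). Thus $C_q(Y)\ge y$, while $\mathbb EY^k=q(2y)^{k'}$. This gives $\Psi_j(y)=O(y^{k'})$.

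Finally, the recursion forces $k_j\to\infty$, and then $k_{j+1}^{q-1}-k_j^{q-1}\to q-1$. This gives the stated growth of $k_n$. ∎

### B.2 A Randomized Grid

**Lemma B.1.** *Let $m\ge3$, $\tau=\tan(\pi/m)$, $\mu\in[0,1]$ and $b>0$. There is a random grid $\mathbf t$, consisting of $0$ and $m$ further points, such that every $x\in[0,1]$ with $b|x-\mu|<1$ satisfies*
$$
\mathbb E\big[x-\lfloor x\rfloor_{\mathbf t}\big]\le\frac{\tau^2/b+b(x-\mu)^2}{2(1-b|x-\mu|)}.
$$

*Proof.* Put $\sigma=\tau/b$. Shift the lattice $(\pi/m)\mathbb Z$ uniformly at random. Almost surely it has $m$ points $\omega$ in $(-\pi/2,\pi/2)$. Use the grid points $\mu+\sigma\tan\omega$, clipped to $[0,1]$.

Write $y=x-\mu=\sigma\tan\psi$ with $|\psi|<\pi/2$. Let $\psi-\alpha$ be the last lattice point not exceeding $\psi$, so that $\alpha$ is uniform on $[0,\pi/m)$. Then
$$
\frac{\cos(\psi-\alpha)}{\cos\psi\cos\alpha}=1+\tan\psi\tan\alpha\ge1-b|y|>0.
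$$
Hence $\psi-\alpha>-\pi/2$, and this angle supplies a grid point not exceeding $x$. Clipping can only move that point closer to $x$, so
$$
x-\lfloor x\rfloor_{\mathbf t}\le\sigma\big(\tan\psi-\tan(\psi-\alpha)\big)
=\frac{(\sigma+y^2/\sigma)\tan\alpha}{1+\tan\psi\tan\alpha}.
$$
Convexity of the tangent gives $\mathbb E\tan\alpha\le\tau/2$, and the claim follows. ∎

### B.3 Proof of Theorem 4(a)

By Theorem 1, the worst-case loss equals $\sup_w[F_n(w)-w]$.

**Upper bound.** The bound is trivial for $q\le8$. Otherwise, let $\tau=\tan(\pi/(q-1))\le1.06\,\pi/(q-1)$ and $a=\tau\sqrt n$. It suffices to bound the loss by $2a$, so we may assume that $a\le1/2$.

Let $Q(x)=x+ax(1-x)$. This function is increasing on $[0,1]$, with slope at most $1+a$. Suppose that $R_q(X)\le w$, and let $X$ have mean $\mu$ and variance $s^2$. Apply Lemma B.1 with $m=q-1$ and $b=2a/(1+3a)$. Averaging over $X$ gives
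$$
\mu-w\le\frac{\tau^2/b+bs^2}{2(1-b)}.
$$
Therefore
$$
\mathbb EQ(X)=Q(\mu)-as^2\le Q(w)+(1+a)\frac{\tau^2/b+bs^2}{2(1-b)}-as^2
=Q(w)+\frac{\tau^2(1+3a)^2}{4a}.
$$
Since $F_0\le Q$, iterating $n$ times yields $F_n(w)-w\le a/4+a(1+3a)^2/4\le2a$.

**Lower bound.** By monotonicity in $n$, we may assume that $n\le q^2$. Put $s=1/(8\sqrt n)$ and $d=s/q$. Let $\xi$ be uniform on $2q$ points with spacing $d$ and mean zero. Then $|\xi|\le s-d/2$ and $\mathbb E\xi^2\le s^2/3$.

Start a chain at $X_0=1/2$. From $x\in[1/4,3/4]$, it moves to $x+d/2+\xi\in[0,1]$, using a fresh copy of $\xi$. From any other $x$, it stays put.

Under any grid, at least $q$ of the $2q$ possible successors share their rounded value with a smaller successor. Each of these loses at least $d$, so the rounded mean is at most $x$. Every transition from $x$ is thus feasible for $\mathcal T_q$ at $x$, which gives $F_n(1/2)\ge\mathbb EX_n$.

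By Kolmogorov's inequality, all partial sums of the $n$ noise variables stay below $1/8$ in absolute value with probability at least $2/3$. The total drift is at most $nd/2\le1/16$. On that event the chain stays in $[1/4,3/4]$ throughout. Each step taken from this interval has mean $d/2$, so
$$
\mathbb EX_n-\frac12\ge\frac23\cdot\frac{nd}2=\frac{\sqrt n}{24q}.\qquad∎
$$

### B.4 Proof of Theorem 4(b)

The case $c=0$ follows from part (a). The case $c=\infty$ follows from the finite case and monotonicity in $q$. So let $0<c<\infty$, in which case $q\to\infty$. Define
$$
G_t(w)=\Phi\big(\Phi^{-1}(w)+\sqrt t\big).
$$
It suffices to show that $F_{n,q}(w)\to G_{\pi^2c^2}(w)$. The limit is continuous and strictly increasing, so the inverses then converge as well.

Primes denote derivatives in $w$. For $t>0$ and $z=\Phi^{-1}(w)$, we have $G_t'=e^{-z\sqrt t-t/2}$ and $G_t''=-\sqrt t\,G_t'/\varphi(z)$. Hence
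$$
\partial_tG_t=\frac{\varphi(z+\sqrt t)}{2\sqrt t}=\frac{(G_t')^2}{2|G_t''|}.\tag{2}
$$
Set $\bar t=2\pi^2c^2+2$. For large $q$, this exceeds every value of $t$ used below.

**Upper bound.** Fix $\delta\in(0,1/4)$ and let
$$U_t(w)=\delta+G_t(\delta+(1-2\delta)w).$$
This function also satisfies (2), and $U_\delta\ge F_0$. It is smooth on $[\delta,\bar t]\times[0,1]$, where $U_t'$ and $-U_t''$ lie between positive constants. All estimates below are uniform on this rectangle.

Fix $(t,w)$, and put $\lambda=U_t'(w)$ and $\beta=-U_t''(w)$. Let $J=\lceil q^{3/4}\rceil$. Form a grid from the points $1/J,2/J,\dots,1$ together with the grid of Lemma B.1 for
$$m=q-1-J,\qquad\mu=w,\qquad b=(1-\delta)\beta/\lambda.$$
Let $\ell(x)$ be its expected rounding error at $x$, and let $B(x)=U_t(w)+\lambda(x-w)-U_t(x)$.

If $R_q(X)\le w$, then $\mathbb EX-w\le\mathbb E\ell(X)$. Consequently,
$$
\mathbb EU_t(X)\le U_t(w)+\sup_x\,[\lambda\ell(x)-B(x)].
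$$
We bound the supremum in two ranges.

- If $|x-w|>q^{-1/3}$, then $B(x)=\Omega(q^{-2/3})$ and $\ell(x)\le q^{-3/4}$. The bracket is negative for large $q$.
- If $|x-w|\le q^{-1/3}$, then $B(x)\ge(1-o(1))\beta(x-w)^2/2$, while Lemma B.1 gives
$$
\lambda\ell(x)\le(1+o(1))\Big[\frac{\pi^2\lambda^2}{2(1-\delta)\beta q^2}+(1-\delta)\frac{\beta(x-w)^2}2\Big].
$$
For large $q$, the quadratic term is at most $B(x)$.

By (2), $\lambda^2/(2\beta)=\partial_tU_t(w)$. Thus, for large $q$,
$$
\mathcal T_qU_t\le U_t+\frac{(1+o(1))\pi^2}{(1-\delta)q^2}\,\partial_tU_t\le U_{t+\Delta},
\qquad\Delta=\frac{\pi^2}{(1-2\delta)q^2}.
$$
Iterating gives $F_n\le U_{\delta+n\Delta}$. Letting $n\to\infty$ and then $\delta\to0$ shows that $\limsup F_{n,q}(w)\le G_{\pi^2c^2}(w)$.

**A distribution that is hard to round.** Fix $\kappa\in(0,\pi)$. The density $f_*(x)=\frac2\pi(1+x^2)^{-2}$ has mean $0$, variance $1$ and $\frac12(\int\sqrt{f_*})^2=\pi$. Approximate it from below by symmetric step functions of bounded support, then normalize and rescale. This yields a bounded variable $\xi$ with mean $0$ and variance $1$, whose density $f$ has finitely many steps and satisfies
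$$I:=\tfrac12\Big(\int\sqrt f\Big)^2>\kappa.$$

Let $J_0$ be the number of steps. A grid cuts them into at most $q+J_0$ intervals, with lengths $l_i$ and heights $h_i$. By the Cauchy–Schwarz inequality, rounding down loses at least
$$
\sum_i\frac{h_il_i^2}2\ge\frac I{q+J_0}\ge\frac\kappa q
$$
for large $q$. By scaling, for any $\sigma>0$,
$$
X=w+\sigma(\xi+\kappa/q)\quad\text{satisfies}\quad R_q(X)\le w,\tag{3}
$$
provided that $X$ takes values in $[0,1]$.

**Lower bound.** Fix $\eta\in(0,1/2)$, and choose $\delta\in(0,\eta)$ with $G_{\bar t}(\delta)\le\eta$. Put $t_j=\eta^2+j\kappa^2/q^2$. We claim that there is a constant $C$, independent of $j$ and $q$, such that for large $q$,
$$
F_j\ge G_{t_j}-\eta-Cj/q^3\quad\text{on }[0,1],\qquad0\le j\le n.\tag{4}
$$

For $j=0$, this follows from $G_{\eta^2}(w)\le w+\eta$. For $w\notin[\delta,1-\delta]$, it holds for every $j$, because $G_{t_j}(w)-\eta\le w\le F_j(w)$.

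For the inductive step at $w\in[\delta,1-\delta]$, use (3) with
$$\sigma=\frac{\kappa\,G_{t_j}'(w)}{q\,|G_{t_j}''(w)|}=O(1/q).$$
For large $q$, the variable $X$ stays in $[\delta/2,1-\delta/2]$. There the derivatives of $G$ are bounded uniformly over $t\in[\eta^2,\bar t]$. Taylor's theorem and (2) give
$$
\mathbb EG_{t_j}(X)=G_{t_j}(w)+\frac{\kappa^2}{q^2}\cdot\frac{G_{t_j}'(w)^2}{2|G_{t_j}''(w)|}+O(q^{-3})
=G_{t_{j+1}}(w)+O(q^{-3}).
$$
Since $F_{j+1}(w)\ge\mathbb EF_j(X)$, this proves (4).

As $n/q^3\to0$, we obtain $\liminf F_{n,q}(w)\ge G_{\eta^2+\kappa^2c^2}(w)-\eta$. Letting $\eta\to0$ and $\kappa\to\pi$ completes the proof. ∎

### B.5 Proof of Proposition 5

For the upper bound, the manager submits $\overline V_{j-1}(z,\cdot)$ rounded down to the permitted grades. Each excursion then loses at most $1/(q-1)$.

For the lower bound, chain together $n'=\min\{n,2q\}$ clusters, each with three exits. The *low* and *high* exits both lead onward, and the high exit pays $1/(4q)$. The *dead* exit leads to the sink. Completing the chain pays $1/2$, so returns are at most $1$. Each entrance has three actions:

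- The honest action leads to low or high with equal probability.
- The timid action leads to low.
- The reckless action leads to high with probability $1-1/(2q)$, and to dead otherwise.

Always playing the honest action earns $1/2+n'/(8q)$.

If $g(\text{high})\le g(\text{low})$, the timid action earns at least the honest grade. Otherwise, $g(\text{high})-g(\text{low})\ge1/(q-1)$. The reckless action then earns at least $g(\text{high})-1/(2q)$, which exceeds the honest grade. An exact oracle thus never needs to return the honest action.

Under such an oracle, the reward still to be collected from any entrance has expectation at most $1/2$. This follows by backward induction, since
$$\Big(1-\frac1{2q}\Big)\Big(\frac12+\frac1{4q}\Big)<\frac12.\qquad∎$$

### B.6 Proof of Corollary 6

The learner records the at most $n$ exit transitions that end its first $n$ excursions in each episode. Let $\rho(0)=1$ and
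$$\rho(m)=\min\big\{1,\,C\sqrt{L\log(2nKN)/m}\big\}$$
for a sufficiently large constant $C$. Apply Hoeffding's inequality with a union bound over exits, sample counts and subsets of entrances. With probability at least $1-1/N$, every exit's empirical distribution after $m$ samples is within total variation distance $\rho(m)$ of the truth.

Before each episode, the learner chooses exit dynamics within these radii that maximize $V_n(z_0)$. It runs the manager of Lemma A.3 for that model. The oracle is exact for this model too, because skills depend only on non-exit dynamics.

When the radii are valid, the manager's expected payoff in the model is at least $\Gamma_{n,q}(V^*)$. Couple the model and the true task at each exit. The true expected payoff is then smaller by at most the expected sum of $2\rho$ over the recorded exits.

At most $nN$ exits are recorded in total, and the counts used within an episode lag by at most $n$. The sum of the radii over all episodes is therefore $\tilde O(\sqrt{nKLN}+nK)$. Invalid radii contribute at most $1$ to the expected regret. ∎
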